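\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\def \C {\mathbb{C}}
\def \E {\mathbb{E}}
\def \P {\mathbb{P}}
\def \R {\mathbb{R}}
\def \F {\mathrm{F}}
\def \tot {\mathrm{tot}}
\def \tr {\mathrm{tr}}
\def \rank {\mathrm{rank}}
\def \rd {\,\mathrm{d}}
\def \calB {\mathcal{B}}
\def \calP {\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of a corrected PAC-Bayesian bound\\ for quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract:} Quantum tomography estimates the density matrix of an $n$-qubit system from repeated measurements. Adel et al.\ [arXiv:2601.08775] state a PAC-Bayesian bound on the squared Frobenius error of a posterior mean built on the Burer-Monteiro factorization. This bound is false as printed: we show that there are pure states for which it tends to zero while the error stays above a constant. We give a short proof of the corrected statement, in which the squared error is multiplied by $2^{-n}$ and the right-hand side, with all its constants, is unchanged. The proof covers every rank parameter for which the original prior can be normalized, and all rank parameters once the exponent of that prior is repaired. Both results follow from one pointwise estimate on the expected posterior density, which replaces the PAC-Bayesian machinery.

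\section{Introduction}

The state of $n$ qubits is described by a density matrix $\rho^0$ of size $d = 2^n$, and checking a quantum device often requires estimating this matrix from data. Since states of practical interest tend to have low rank, it is natural to write them as $YY^*$, where $Y$ has few columns \cite{BM03}. The authors of \cite{AAC26} place a heavy-tailed prior on $Y$ and estimate $\rho^0$ by the posterior mean of $YY^*$. Their main theorem asserts that, after $N_\tot$ Pauli measurements, the squared Frobenius error is of order $3^n \rank(\rho^0)/N_\tot$, up to logarithmic factors.

The purpose of this paper is to simplify the proof of that theorem. We do not prove it in its printed form, because that form is false: the original argument loses a factor $2^n$ when it passes from outcome probabilities to density matrices. We prove the theorem with this factor restored, and we show that an exponential correction cannot be avoided.

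\subsection{Related works}

The closest earlier works are \cite{AAC26} and the two papers on which its proof rests. Mai and Alquier \cite{MA17} introduced the pseudo-likelihood used here. They analyzed it with two exponential moment inequalities and the variational formula for the Kullback-Leibler (KL) divergence \cite{Cat07}. Dalalyan \cite{Dal20} studied the real version of the prior. He computed its column marginals, and bounded its KL divergence from a translate through the eigenvalues of a low-rank perturbation of the identity. We know of no other proof of the theorem of \cite{AAC26}, and of no earlier correction.

The spectrum of the measurement map was computed in \cite[Proposition 2]{ABH13}. The rate $3^n \rank(\rho^0)/N_\tot$ is attained, up to logarithmic factors, by spectral thresholding \cite{BGK15} and by projected least squares \cite{GKKT20}. Our counterexample concerns only the estimator of \cite{AAC26}.

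Several of the ideas below are borrowed. Treating a posterior as a ratio, and bounding its denominator by Jensen's inequality, is standard in the study of posterior contraction \cite{GGV00}; see \cite{BPY19,SM23} for tempered and Gibbs posteriors. Comparing a Student prior with its translate is an idea of \cite{DT12,Dal20}. Computing moments of a matrix distribution with the divergence theorem is in the spirit of the Stein-Haff identity \cite{Haf79}.

\subsection{Contributions}

We bound the expected posterior density at each point (Lemma~\ref{lem:key}). One application of Markov's inequality then gives the corrected theorem (Theorem~\ref{thm:pac}). The proof uses no KL divergence, variational formula, union bound or change of temperature. The eigenvalue analysis of the translated prior is replaced by the concavity of $\log\det$, and the computation of its marginals by one divergence identity. Apart from textbook calculus and linear algebra, the only outside result needed is Hoeffding's lemma. The same pointwise estimate, applied at the origin, disproves the printed theorem (Theorem~\ref{thm:counter}).

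\section{Bayesian quantum tomography}

Let $d = 2^n$ with $n \geq 1$, and let $\rho^0 \in \C^{d \times d}$ be positive semidefinite with unit trace. An experiment $a \in \{x,y,z\}^n$ and an outcome $s \in \{-1,1\}^n$ define the rank-one projector
\[ \calP^a_s = \bigotimes_{j=1}^n \tfrac12 (I_2 + s_j \sigma_{a_j}), \]
where $\sigma_x, \sigma_y, \sigma_z$ are the Pauli matrices. For a Hermitian matrix $M$, let $P(M)$ be the real $3^n \times 2^n$ matrix with entries $\tr(\calP^a_s M)$. Row $a$ of $P(\rho^0)$ is the law of the outcome of experiment $a$.

Every experiment is run $m \geq 1$ times, which produces $N_\tot = 3^n m$ independent outcomes $X^a_i$. We write $\hat P$ for the matrix of empirical frequencies and $\xi := \hat P - P(\rho^0)$ for the noise. A candidate state $\rho$ is given the pseudo-likelihood $\exp(-\lambda \|\hat P - P(\rho)\|_\F^2)$. As in the theorem of \cite{AAC26}, we take
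\[ \lambda = 3m/8 \]
throughout. We denote the Frobenius inner product by $\langle \cdot, \cdot \rangle$ and the spectral norm by $\|\cdot\|_2$.

The following facts come from \cite[Proposition 2]{ABH13} and \cite[Lemma 2]{MA17}. Like all our statements, they are proved in the Appendix.

\begin{lemma} \label{lem:meas}
For every Hermitian $M \in \C^{d \times d}$ and every $w \in \R^{3^n \times 2^n}$,
\begin{gather}
\|M\|_\F^2 \leq \|P(M)\|_\F^2 \leq 3^n \|M\|_\F^2, \label{eq:norms} \\
(3/2)^n (\tr\, M)^2 \leq \|P(M)\|_\F^2, \label{eq:trace} \\
\E \exp \langle \xi, w \rangle \leq \exp\left( \|w\|_\F^2 / (4m) \right). \label{eq:noise}
\end{gather}
\end{lemma}

The first inequality in \eqref{eq:norms} is an equality for $M = \sigma_z^{\otimes n}$. The proof in \cite{AAC26} uses instead $\|M\|_\F^2 \leq 2^{-n} \|P(M)\|_\F^2$, quoted there from \cite{MA17}. That inequality becomes valid if its left-hand side is replaced by $2^{-n}\|M\|_\F^2$. This is the squared norm of the coefficients of $M$ in the unnormalized Pauli basis, which are the coordinates used in \cite{ABH13}.

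\section{Error bounds for the Burer-Monteiro estimator}

Fix $1 \leq r \leq d$ and assume that $\rho^0 = Y^0 Y^{0*}$ with $Y^0 \in \C^{d \times r}$. For $\theta > 0$ and $Y \in \C^{d \times r}$, define
\begin{gather*}
L(Y) := \|\hat P - P(YY^*)\|_\F^2, \qquad R(Y) := \|P(YY^* - \rho^0)\|_\F^2, \\
D(Y) := \det(I_d + \theta^{-2} YY^*) = \det(I_r + \theta^{-2} Y^*Y) \geq 1.
\end{gather*}
We consider priors proportional to $D^{-\alpha}$, for the two exponents
\[ \alpha_0 := d + \tfrac r2 + 1 \qquad \text{and} \qquad \alpha_1 := d + r + \tfrac12, \]
which coincide when $r = 1$. The exponent printed in \cite{AAC26} is $\alpha_0$, but it is $\alpha_1$ that has the properties claimed for the prior there.

To see this, write $Y = \theta\, [x, (I_d + xx^*)^{1/2} W]$ with $x \in \C^d$ and $W \in \C^{d \times (r-1)}$. Then $D(Y) = (1 + \|x\|^2) \det(I_d + WW^*)$, and the real Jacobian is proportional to $(1 + \|x\|^2)^{r-1}$. (The exponent $(r-1)/2$ used in \cite{AAC26} is the one for real matrices.) The marginal weight of $x$ is therefore $(1 + \|x\|^2)^{r-1-\alpha}$. For $\alpha = \alpha_1$, this is the intended scaled Student law with three degrees of freedom. For $\alpha = \alpha_0$, it has infinite second moment when $r \geq 2$ and infinite mass when $r \geq 4$. Our proofs do not rely on this computation, and use only the next lemma.

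\begin{lemma} \label{lem:prior}
Let $\delta := 4dr\theta^2$ and $B := \{ H \in \C^{d \times r} : \|H\|_\F^2 \leq \delta \}$.
\begin{itemize}
\item[(i)] There is a constant $c > 0$ such that $\pi := c D^{-\alpha_1}$ is a probability density, and $\int_B \pi \geq 1/2$. The mean of $\|H\|_\F^2$ is at most $\delta/2$, both under $\pi$ and under the density $\mu$ obtained by conditioning $\pi$ on $B$.
\item[(ii)] For all $\bar Y, H \in \C^{d \times r}$, we have $D(\bar Y + H) D(\bar Y - H) \leq D(\bar Y)^2 D(H)^2$.
\end{itemize}
\end{lemma}

For $\alpha \in \{\alpha_0, \alpha_1\}$, the posterior density and the estimator are
\[ \hat\nu(Y) \propto e^{-\lambda L(Y)} D(Y)^{-\alpha}, \qquad \hat\rho := \int YY^* \hat\nu(Y) \rd Y. \]
By \eqref{eq:trace}, $L$ grows like $\|Y\|_\F^4$, so these formulas make sense even when the prior has infinite mass.

Let $\epsilon \in (0,1)$, and let $\bar Y \in \C^{d \times r}$ be a matrix of rank $p$ such that
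\begin{equation} \label{eq:close}
\|Y^0 - \bar Y\|_\F \|Y^0 + \bar Y\|_\F \leq 3^{-3n/2} 2^{-n/2}/m.
\end{equation}
Put $\Lambda := \log(1 + \|\bar Y\|_2/\theta)$ and
\begin{align*}
\calB :={}& \frac{3}{N_\tot} \left( 3^{3n/4} 2^{(n+6)/4} (r + \sqrt r \|\bar Y\|_\F) + \frac{2r}{m} + 1 \right) \\
&+ \frac{8 \cdot 3^n}{2^n N_\tot} \left( \log\frac2\epsilon + 2p (2^{n+1} + r + 2) \Lambda \right).
\end{align*}
Theorem 1 of \cite{AAC26} claims that $\|\hat\rho - \rho^0\|_\F^2 \leq \calB$ with probability at least $1 - \epsilon$. The scale $\theta$ is chosen only in its proof, and the printed constants correspond to $\theta = 6^{-3n/4}/m$. Our corrected version is the following.

\begin{theorem}[Corrected PAC-Bayesian bound] \label{thm:pac}
Let $\alpha \in \{\alpha_0, \alpha_1\}$ and $0 < \theta \leq 6^{-3n/4}/m$, and let $\bar Y$ have rank $p$ and satisfy \eqref{eq:close}. With probability at least $1 - \epsilon$,
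\begin{equation} \label{eq:main}
\begin{aligned}
\|\hat\rho - \rho^0\|_\F^2 &\leq \int R(Y) \hat\nu(Y) \rd Y \\
&\leq \frac6m \left( 12 + \log\frac2\epsilon + 2\alpha p \Lambda + 2r(\alpha_1 - \alpha) \log\left(1 + \frac2\theta\right) \right).
\end{aligned}
\end{equation}
If $\alpha = \alpha_1$, or if $\alpha = \alpha_0$ and $r(r-1) \leq 3pd/2$, the last expression is at most $2^n \calB$, so that
\[ 2^{-n} \|\hat\rho - \rho^0\|_\F^2 \leq \calB. \]
\end{theorem}

Since \eqref{eq:close} forces $p \geq 1$, and $d \geq r$ is a power of two, the condition $r(r-1) \leq 3pd/2$ holds for all $r \leq 3$. It thus holds whenever the printed prior is a probability density. It also holds when the rank is known, that is, when $p = r$.

In these cases, and for every $r$ when $\alpha = \alpha_1$, we obtain $2^{-n} \int R \hat\nu \leq \calB$. This is the estimate that the argument of \cite{AAC26} sets out to prove, apart from its invalid comparison of norms. For $\bar Y = Y^0$ and $\theta = 6^{-3n/4}/m$, the resulting rate for $\|\hat\rho - \rho^0\|_\F^2$ is $6^n \rank(\rho^0)/N_\tot$, up to logarithmic factors. Our second result shows that no other argument can recover the printed rate.

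\begin{theorem}[The printed bound fails] \label{thm:counter}
Let $r = 1$, so that $\alpha_0 = \alpha_1$. For large $n$, let $m = \lfloor (4/3)^n/100 \rfloor$ and $0 < \theta \leq 2^{-n}$. There are pure states $\rho^0$, one for each such $n$, for which
\[ \P\left( \|\hat\rho - \rho^0\|_\F \geq 1/2 \right) \longrightarrow 1 \qquad \text{as } n \to \infty. \]
\end{theorem}

In this example, take $\bar Y = Y^0$, any fixed $\epsilon$, and $\theta$ equal to any fixed multiple of $6^{-3n/4}/m$. Then $p = 1$ and $\Lambda = O(n)$, so $\calB = O(n/m) = O(n (3/4)^n)$ tends to zero. This contradicts \cite[Theorem 1]{AAC26}. Moreover, a bound of the form $\|\hat\rho - \rho^0\|_\F^2 \leq K_n \calB$ requires $K_n$ to be at least of order $(4/3)^n/n$.

\section{Conclusions}

One estimate on the expected posterior density yields both the corrected error bound for the Burer-Monteiro estimator and a counterexample to the printed one. The best correction factor lies between a constant times $(4/3)^n/n$ and $2^n$, and we have not determined it. For the improper prior with exponent $\alpha_0$ and $r(r-1) > 3pd/2$, we prove \eqref{eq:main} but not the comparison with $2^n\calB$. For scales $\theta$ larger than the one chosen in the proof of \cite{AAC26}, we prove only the general inequality \eqref{eq:oracle} below. Our results concern the exact posterior mean at $\lambda = 3m/8$. They do not bear on the numerical experiments of \cite{AAC26}, which use other parameters and another measurement model.

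\section{Appendix}

\subsection{Proof of Lemma \ref{lem:meas}}

\begin{proof}
For one qubit, $P(I_2)$ is the all-ones matrix, and the only nonzero row of $P(\sigma_a)$ is row $a$, with entries $1$ and $-1$. The images of $I_2, \sigma_x, \sigma_y, \sigma_z$ are thus orthogonal, with squared norms $6, 2, 2, 2$.

For $n$ qubits, expand $M = 2^{-n/2} \sum_b c_b \sigma_b$ in the tensor products $\sigma_b$ of these four matrices, and let $k(b)$ be the number of identity factors in $\sigma_b$. Since $P$ respects tensor products,
\[ \|M\|_\F^2 = \sum_b c_b^2, \qquad \|P(M)\|_\F^2 = \sum_b 3^{k(b)} c_b^2. \]
This gives \eqref{eq:norms}. Keeping only the term $\sigma_b = I_d$, for which $c_b = 2^{-n/2}\, \tr\, M$, gives \eqref{eq:trace}.

Hoeffding's lemma \cite{Hoe63} states that $\E e^{V - \E V} \leq e^{\ell^2/8}$ if $V$ takes its values in an interval of length $\ell$. We have $\langle \xi, w \rangle = \sum_{a,i} (V_{a,i} - \E V_{a,i})$, where the variables $V_{a,i} := w_{a, X^a_i}/m$ are independent. The range of $V_{a,i}$ has squared length at most $2 m^{-2} \sum_s w_{a,s}^2$. Multiplying the resulting bounds over $a$ and $i$ gives \eqref{eq:noise}.
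\end{proof}

\subsection{Proof of Lemma \ref{lem:prior}}

\begin{proof}
(i) On $\C^{d \times r} \cong \R^{2dr}$, consider the vector field $G(Y) := Y(\theta^2 I_r + Y^*Y)$. Its differential is
\[ H \mapsto \theta^2 H + H Y^*Y + YY^* H + Y H^* Y. \]
The last term is conjugate-linear, so its real trace is zero. Hence $\operatorname{div} G = 2dr\theta^2 + 2(d+r)\|Y\|_\F^2$. The derivative of $\log D$ along $G$ is $2 \operatorname{Re} \tr\big( (\theta^2 I_r + Y^*Y)^{-1} Y^* G \big) = 2\|Y\|_\F^2$. Since $2\alpha_1 = 2(d+r) + 1$,
\[ \operatorname{div}(D^{-\alpha_1} G) = \left( \delta/2 - \|Y\|_\F^2 \right) D^{-\alpha_1}. \]
As $\tr(Y^*G) \geq 0$, the field points out of every ball $B'$ centered at the origin. The divergence theorem therefore gives
\begin{equation} \label{eq:ball}
\int_{B'} \|Y\|_\F^2 D^{-\alpha_1} \leq \frac\delta2 \int_{B'} D^{-\alpha_1}.
\end{equation}
The choice $B' = B$ is the claim about $\mu$. For $B' \supseteq B$, the left-hand side is at least $\delta \int_{B' \setminus B} D^{-\alpha_1}$, so $\int_{B'} D^{-\alpha_1} \leq 2 \int_B D^{-\alpha_1}$. Letting $B'$ exhaust the space, here and in \eqref{eq:ball}, proves the claims about $\pi$.

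(ii) Put $S := \theta^{-2} \bar Y^* \bar Y$ and $T := \theta^{-2} H^*H$. The two matrices $I_r + \theta^{-2} (\bar Y \pm H)^* (\bar Y \pm H)$ have average $I_r + S + T$. By the concavity of $\log\det$, and because $(I_r + S)^{-1} \preceq I_r$,
\begin{align*}
\sqrt{D(\bar Y + H) D(\bar Y - H)} &\leq \det(I_r + S + T) \\
&= \det(I_r + S) \det\left( I_r + T^{1/2} (I_r + S)^{-1} T^{1/2} \right) \leq D(\bar Y) D(H). \qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:pac}}

Write $\gamma := \alpha_1 - \alpha$, which equals $0$ or $(r-1)/2$. Both theorems rest on the following estimate.

\begin{lemma} \label{lem:key}
Let $\theta > 0$ and $\bar Y \in \C^{d \times r}$ be arbitrary, and put $\eta := \int R(\bar Y + H) \mu(H) \rd H$. For every $Y \in \C^{d \times r}$,
\[ \E\, \hat\nu(Y) \leq 2 D(\bar Y)^\alpha \exp\left( m\eta - \tfrac{3}{16} m R(Y) \right) D(Y)^\gamma \pi(Y). \]
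\end{lemma}

\begin{proof}
We have $\hat\nu = e^{-\lambda L} D^\gamma \pi / Z$, where $Z := c \int e^{-\lambda L} D^{-\alpha}$. Lemma~\ref{lem:prior}(i) and $D \geq 1$ give $\mu \leq 2\pi \leq 2c D^{-\alpha}$. Translating the integration variable by $\bar Y$, we obtain
\begin{align*}
Z &\geq \frac12 \int e^{-\lambda L(\bar Y + H)} \left( \frac{D(H)}{D(\bar Y + H)} \right)^{\alpha} \mu(H) \rd H \\
&\geq \frac12 D(\bar Y)^{-\alpha} \exp\left( -\lambda \int L(\bar Y + H) \mu(H) \rd H \right).
\end{align*}
The second step is Jensen's inequality. It uses that the $\mu$-mean of $\log( D(\bar Y + H)/D(H) )$ is at most $\log D(\bar Y)$, which follows from Lemma~\ref{lem:prior}(ii) because $\mu$ is even.

Put $u(Y) := P(YY^* - \rho^0)$ and $v := \int u(\bar Y + H) \mu(H) \rd H$. Then $L(Y) = \|u(Y) - \xi\|_\F^2$ and $\|v\|_\F^2 \leq \eta$. Expanding the squares, the terms $\|\xi\|_\F^2$ cancel and we find
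\[ \hat\nu(Y) \leq 2 D(\bar Y)^\alpha \exp\big( \lambda\eta - \lambda R(Y) + 2\lambda \langle \xi, u(Y) - v \rangle \big) D(Y)^\gamma \pi(Y). \]
Now apply \eqref{eq:noise}, together with $\|u(Y) - v\|_\F^2 \leq \frac43 R(Y) + 4\eta$. The logarithm of the expectation of the exponential factor is at most
\[ \tfrac38 m \big( \eta - R(Y) \big) + \tfrac{9}{64} m \left( \tfrac43 R(Y) + 4\eta \right) = \tfrac{15}{16} m\eta - \tfrac{3}{16} m R(Y). \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pac}]
The first inequality in \eqref{eq:main} follows from Jensen's inequality and \eqref{eq:norms}.

\medskip\noindent\emph{Step 1: the deviation bound.}
We first bound the factor $D^\gamma$, which equals one if $\alpha = \alpha_1$. By \eqref{eq:trace}, $\|Y\|_\F^2 \leq 1 + \sqrt{R}$. The Cauchy-Schwarz inequality then gives
\[ \|Y\|_\F^2 / r \leq 1 + \sqrt R / r \leq \sqrt{13} \sqrt{1 + R/(12r^2)} \leq 4 e^{R/(24r^2)}. \]
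By the arithmetic-geometric mean inequality and $\gamma \leq r/2$,
\[ D^\gamma \leq \left( 1 + \frac{\|Y\|_\F^2}{r\theta^2} \right)^{r\gamma} \leq (1 + 2/\theta)^{2r\gamma} e^{mR/48}. \]
Since $\frac{3}{16} - \frac{1}{48} = \frac16$, Lemma~\ref{lem:key} and Jensen's inequality yield
\[ \E \exp\left( \frac m6 \int R \hat\nu \right) \leq \int e^{mR/6}\, \E \hat\nu \leq 2 D(\bar Y)^\alpha e^{m\eta} (1 + 2/\theta)^{2r\gamma}. \]
The matrix $\bar Y$ has $p$ nonzero singular values, so $\log D(\bar Y) \leq 2p\Lambda$. By Markov's inequality, with probability at least $1 - \epsilon$,
\begin{equation} \label{eq:oracle}
\int R \hat\nu \leq \frac6m \left( m\eta + \log\frac2\epsilon + 2\alpha p\Lambda + 2r\gamma \log\left( 1 + \frac2\theta \right) \right).
\end{equation}
This holds for all $\theta > 0$ and all $\bar Y$. The remaining steps only evaluate constants.

\medskip\noindent\emph{Step 2: $m\eta \leq 12$.}
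The matrix $\bar Y \bar Y^* - \rho^0$ is the Hermitian part of $(\bar Y - Y^0)(\bar Y + Y^0)^*$. By \eqref{eq:close}, its Frobenius norm $\kappa$ is at most $54^{-n/2}/m$. Consequently,
\begin{equation} \label{eq:size}
\|\bar Y\|_2^2 \leq 1 + \kappa \leq 1.14, \qquad \|\bar Y\|_\F^2 \geq 1 - \sqrt d\, \kappa \geq 0.8.
\end{equation}
As a function of $H$, the matrix $(\bar Y + H)(\bar Y + H)^* - \rho^0$ has even part $\bar Y \bar Y^* - \rho^0 + HH^*$ and odd part $\bar Y H^* + H \bar Y^*$. Their inner product has zero mean under $\mu$, so \eqref{eq:norms} and Lemma~\ref{lem:prior}(i) give
\[ \eta \leq 3^n \left( (\kappa + \delta)^2 + 2 \|\bar Y\|_2^2\, \delta \right). \]
From $r \leq d$ and $\theta \leq 6^{-3n/4}/m$, we get $3^n \delta \leq 4 (2/3)^{n/2}/m^2 \leq 3.27/m$, and hence $3^{n/2} \delta \leq 1.89/m$. Also $3^{n/2} \kappa \leq 0.24/m$. Therefore $m\eta \leq 2.13^2 + 2 \cdot 1.14 \cdot 3.27 < 12$, which proves \eqref{eq:main}.

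\medskip\noindent\emph{Step 3: comparison with $\calB$.}
Put $t := \|\bar Y\|_2$. We have $1/\theta \geq 3.8^n$, and \eqref{eq:size} gives $pt \geq \|\bar Y\|_\F \geq 0.89$ and $t^2 \geq 0.8/d$. It follows that
\[ p\Lambda \geq \log(1 + pt/\theta) \geq \log 4, \qquad \log(1 + 2/\theta) \leq 2\Lambda. \]
The second inequality is equivalent to $2t + t^2/\theta \geq 2$. This holds because $t^2/\theta \geq 0.8 \cdot 1.9^n$, and $2t \geq 1$ when $n = 1$.

Suppose that $\alpha = \alpha_1$, or that $\alpha = \alpha_0$ and $r(r-1) \leq 3pd/2$. In both cases $12\alpha p + 24 r\gamma \leq (30d + 6r + 12)p$, so $m$ times the last expression in \eqref{eq:main} is at most
\[ 72 + 6 \log(2/\epsilon) + (30d + 6r + 12)\, p\Lambda. \]
The first term of $2^n m \calB$ is at least $6\sqrt2\, (32/3)^{n/4} \cdot 1.89 > 28$, so
\[ 2^n m \calB \geq 28 + 8 \log(2/\epsilon) + (32d + 16r + 32)\, p\Lambda. \]
Finally, $(2d + 10r + 20)\, p\Lambda \geq 34 \log 4 > 44 = 72 - 28$, which completes the proof.
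\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

\begin{proof}
Let $z$ be uniform on the unit sphere of $\C^d$ and let $e$ be a unit vector. Then $|e^*z|^2$ has the $\mathrm{Beta}(1, d-1)$ law, that is,
\begin{equation} \label{eq:cap}
\P(|e^*z|^2 > t) = (1 - t)^{d-1}, \qquad 0 \leq t \leq 1.
\end{equation}
In particular, $\E |e^*z|^4 = 2/(d(d+1))$. Summing over the $6^n$ projectors $\calP^a_s$ gives $\E \|P(zz^*)\|_\F^2 \leq 2 (3/2)^n$. We may therefore fix a unit vector $y_0$ such that $\rho^0 := y_0 y_0^*$ satisfies $\|P(\rho^0)\|_\F^2 \leq 2 (3/2)^n$.

Put $q := m (3/2)^n$, so that $q \leq d/100$ and $q \to \infty$. We apply Lemma~\ref{lem:key} with $\bar Y = 0$, noting that $D(0) = 1$ and $\gamma = 0$. By \eqref{eq:norms}, $\sqrt\eta \leq \|P(\rho^0)\|_\F + 3^{n/2} \delta$, and $3^{n/2} \delta \leq 4 (3/4)^{n/2}$ tends to zero. Hence $m\eta \leq 3q$ for large $n$. Using \eqref{eq:trace} to bound $R$ from below, we obtain
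\begin{equation} \label{eq:dominated}
\E\, \hat\nu(y) \leq 2 \exp\left( 3q - \tfrac{3}{16}\, q\, (\|y\|^2 - 1)^2 \right) \pi(y), \qquad y \in \C^d.
\end{equation}

Let $A := \{ y : |y_0^* y|^2 > 1/4 \}$ and $U := \int_A \|y\|^2 \hat\nu(y) \rd y$. Then
\[ \|\hat\rho - \rho^0\|_\F \geq 1 - y_0^* \hat\rho\, y_0 = 1 - \int |y_0^* y|^2 \hat\nu(y) \rd y \geq \tfrac34 - U. \]
To bound $\E U$, we split $A$ into two parts. If $y \in A$ and $\|y\|^2 \leq 6$, then $|y_0^* y|^2/\|y\|^2 > 1/24$. Since $\pi$ is radial, \eqref{eq:cap} shows that such vectors have $\pi$-probability at most $e^{-(d-1)/24}$. If $\|y\|^2 > 6$, the exponent in \eqref{eq:dominated} is at most $3q - \frac{75}{16} q \leq -q$. Together with Lemma~\ref{lem:prior}(i), this gives
\[ \E U \leq 12\, e^{3q - (d-1)/24} + \delta\, e^{-q}. \]
Both terms tend to zero, because $3q \leq 3d/100$ with $3/100 < 1/24$, and $\delta \leq 4/d$. By Markov's inequality, $\P(U > 1/4) \to 0$, and the theorem follows.
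\end{proof}

\end{document}
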